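\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\title{The Sharp Size Exponent of the Estimation Error for\\
Norm-Bounded Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary classification with convolutional neural networks (CNNs) that use ReLU and max pooling and whose filters and biases lie in Frobenius balls. Shen, Jiao, Lin and Huang bounded the estimation error of such a class by a multiple of $\cB\cS^{1/2}L^{1/4}/\sqrt n$, where $\cS$ is the number of parameters, $L$ is the depth and $\cB$ is the largest absolute value that the class attains. Frobenius constraints usually make the number of parameters irrelevant. We show that here they do not. On $[0,1]^d$ with $d\ge3$, the worst-case Rademacher complexity is $\cB\min\{\cS,n\}^{1/2-1/d+o(1)}/\sqrt n$. For the hinge loss, the lower bound applies to every estimator. It requires both weight sharing and max pooling: if either is removed, the dependence on $\cS$ disappears. The construction stores a locally decodable code in a bias vector and decodes it with shared filters. It also approximates all Lipschitz functions to accuracy $\epsilon$ at constant depth with $\cB$ polylogarithmic in $1/\epsilon$, whereas fully connected networks of constant depth need $\cB\ge\epsilon^{1-d/2+o(1)}$. For inputs in the simplex, one ordinary circular filter already forces the exponent $1/2$.
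\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random pair with $X\in\mathcal X\subset[0,1]^d$ and $Y\in\{1,-1\}$, and suppose that $n$ independent copies $(X_i,Y_i)$ are observed. A common way to build a classifier is to fix a convex loss $\phi$ and a class $\cF$ of real functions, compute
\begin{equation}\label{erm}
\hat f_n\in\arg\min_{f\in\cF}\frac1n\sum_{i=1}^n\phi(Y_if(X_i)),
\end{equation}
and predict with the sign of $\hat f_n$. The excess risk of $\hat f_n$ is the sum of an approximation error and an estimation error. The second term reflects the capacity of $\cF$.

\citet{shen2021} analyzed \eqref{erm} for a general class of convolutional neural networks (CNNs). Each layer is fully connected or convolutional and has a bias vector, and the norm constraint is placed on the filters instead of the matrices that they induce. They bound the estimation error by a multiple of
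\begin{equation}\label{source}
B_\phi\,\cB\,\frac{\cS^{1/2}L^{1/4}}{\sqrt n}
\end{equation}
plus a deviation term. Here $B_\phi$ is the Lipschitz constant of the loss, $\cS$ is the number of parameters, $L$ is the depth, and $\cB=\sup_{f\in\cF}\|f\|_\infty$ is the \emph{envelope} of the class.

There is good reason to suspect that the factor $\cS^{1/2}$ is unnecessary. For fully connected ReLU networks, Frobenius constraints give bounds that do not depend on the width \citep{neyshabur2015,golowich2018}. For one filter followed by max pooling, the number of patches enters only through its logarithm \citep{ledent2021,vardi2022}. One might therefore expect \eqref{source} to hold with a power of $\log\cS$ in place of $\cS^{1/2}$, at least at constant depth. We show that this is false, and we find the correct power of $\cS$.

\subsection{Our contributions}

\begin{enumerate}[(i)]
\item On $[0,1]^d$ with $d\ge3$, the factor $\cS^{1/2}L^{1/4}$ can be replaced by $\{\cS\log(e\cS)\}^{1/2-1/d}$, whatever the depth (Theorem~\ref{upper}).
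\item The exponent $1/2-1/d$ is optimal. Networks of depth $L$ with a single pooling operation come within $O(1/L)$ of it (Theorem~\ref{lower}). For the hinge loss, no estimator can avoid this error.
\item The dependence on $\cS$ disappears if the network has no pooling, or if it has no weight sharing (Theorem~\ref{either}). Consequently, the two features together reduce the envelope needed to approximate Lipschitz functions from a power of $1/\epsilon$ to a power of $\log(1/\epsilon)$ (Corollary~\ref{separation}).
\item On the probability simplex, \eqref{source} is sharp up to a factor $\cS^{o(1)}$ for a two-layer network with one circular filter (Theorem~\ref{ordinary}).
\end{enumerate}

Section~\ref{prelim} defines the networks. Section~\ref{excess} treats the two components of the excess risk, and Section~\ref{lowersec} gives the lower bounds. Section~\ref{examples} applies the results to two losses. Earlier work is discussed in Section~\ref{related} and open questions in Section~\ref{conclusion}. All proofs are in the Appendix.

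\section{Preliminaries}\label{prelim}

The letters $C,C_1,\dots$ denote absolute constants, and $C$ may change between occurrences. We write $[K]=\{1,\dots,K\}$, $s_+=\max\{s,0\}$ and
\[
T^*(k)=(\log k/\log\log k)^{1/3}.
\]

\subsection{Convolutional neural networks}

We use the model of \citet[Sections 2.3 and 3.1]{shen2021}. A network computes $h_0=x$ and
\[
h_l=\sigma_l(W_lh_{l-1}+b_l),\qquad l=1,\dots,L,
\]
and its output $h_L$ is a scalar. Each layer has a matrix $U_l$ of free weights.
\begin{itemize}
\item In a \emph{fully connected} layer, $W_l=U_l$.
\item A \emph{convolutional} layer has a fixed list of patches. A patch is a subvector of $h_{l-1}$, given by an ordered tuple of distinct indices, and all patches have the same length. The rows of $U_l$ are the filters, and $W_lh_{l-1}$ lists the inner products of every filter with every patch. Each of these outputs has its own bias.
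\end{itemize}
The activation $\sigma_l$ is the identity, the coordinatewise ReLU, or a max pooling map $u\mapsto(\max_{j\in I}u_j)_{I\in\mathcal I}$ for a fixed collection $\mathcal I$ of windows.

A \emph{CNN class} $\cF$ is obtained by fixing an architecture and radii $a_1,\dots,a_L>0$, and taking all networks with
\begin{equation}\label{ball}
\|U_l\|_F+\|b_l\|_2\le a_l,\qquad l=1,\dots,L.
\end{equation}
Its size $\cS$ is the total number of entries of the $U_l$ and $b_l$. Its envelope is $\cB=\sup_{f\in\cF}\sup_{x\in\mathcal X}|f(x)|$. The supremum runs over all parameters allowed by \eqref{ball}, not only those used in a particular construction. Except in Section~\ref{ordsec}, $\mathcal X=[0,1]^d$.

\subsection{Excess risk and Rademacher complexity}

Let $R^\phi(f)=\E\phi(Yf(X))$, let $R^\phi_0$ be its infimum over measurable $f$, and let $\eta(x)=\mathbb P(Y=1\mid X=x)$. With independent uniform signs $\xi_i$, put
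\[
\cR_n(\cF)=\sup_{x_1,\dots,x_n\in\mathcal X}\E\sup_{f\in\cF}\frac1n\sum_{i=1}^n\xi_if(x_i).
\]
Suppose that $\phi$ is $B_\phi$-Lipschitz on $[-\cB,\cB]$. Symmetrization, contraction and McDiarmid's inequality \citep{mohri2018} show that, with probability at least $1-\delta$,
\begin{equation}\label{basic}
R^\phi(\hat f_n)-R^\phi_0\le 4B_\phi\cR_n(\cF)+2B_\phi\cB\sqrt{\frac{2\log(2/\delta)}{n}}+\inf_{f\in\cF}R^\phi(f)-R^\phi_0 .
\end{equation}
Improving \eqref{source} thus amounts to bounding the ratio $\sqrt n\,\cR_n(\cF)/\cB$.

We say that $\cF$ \emph{interpolates signs at level $\gamma$} on $z_1,\dots,z_k$ if, for every $\xi\in\{\pm1\}^k$, some $f\in\cF$ has $f(z_j)=\gamma\xi_j$ for all $j$. If $k\le n$, we can repeat each $z_j$ at least $n/(2k)$ times, and Khintchine's inequality gives
\begin{equation}\label{khin}
\cR_n(\cF)\ge\frac\gamma2\sqrt{\frac kn}.
\end{equation}

\section{Excess $\phi$-risk}\label{excess}

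\subsection{Estimation error}

On the cube, the envelope also bounds the Lipschitz constant of every network in the class. This lowers the exponent in \eqref{source}.

\begin{theorem}[Upper bound]\label{upper}
Let $d\ge3$. Every CNN class on $[0,1]^d$ satisfies
\[
\cR_n(\cF)\le \frac{C\cB}{\sqrt n}\,\min\{\cS\log(e\cS),\,n\}^{1/2-1/d}.
\]
\end{theorem}

Much more is true when one of the two characteristic features of CNNs is absent.

\begin{theorem}[No pooling, or no weight sharing]\label{either}
Let $\cF$ be a CNN class on $[0,1]^d$.
\begin{enumerate}[(a)]
\item If every activation is the identity or the ReLU, then $\cR_n(\cF)\le C\cB\sqrt{(L+\log d)/n}$.
\item If every layer is fully connected, with arbitrary pooling windows, then
\[
\cR_n(\cF)\le\cB\,\{C\log^2(en)\}^{L}\sqrt{\log(ed)/n}.
\]
\end{enumerate}
\end{theorem}

Both parts follow from known techniques. Their role is to show that the lower bounds below come from the interaction of the two features.

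\subsection{Approximation error}

The following construction is the core of the paper.

\begin{theorem}[A rich class with a small envelope]\label{main}
There is an absolute constant $C_1\ge1$ with the following property. Let $k\ge C_1$, $1\le d\le2\log k$ and $1\le T\le T^*(k)$ be integers, and let $J=\lceil\log_2k\rceil+1$. There is a CNN class $\cF_{k,T}$ on $[0,1]^d$ with
\[
L=2T+3,\qquad \cS\le k^{1+C_1/T},\qquad \cB\le(\log k)^{C_1T^2}\le k^{C_1/T},
\]
that contains every function
\begin{equation}\label{cones}
x\mapsto\max_{j\in[k]}\{v_j-\|x-z_j\|_1\}
\end{equation}
for which $v_j\in[-1,1]\cap2^{-J}\mathbb Z$ and $z_j\in([0,1]\cap2^{-J}\mathbb Z)^d$. The only pooling operation is a global maximum at the output. The networks that realize \eqref{cones} differ only in the bias of the first layer.
\end{theorem}

To see the difficulty, try storing the numbers $v_j$ directly in a bias vector. This needs a radius of order $\sqrt k$. The ball then contains a vector with one entry of size $\sqrt k$, and a network that looks up that entry has envelope $\sqrt k$.

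We instead store a codeword from which each digit of $v_j$ and $z_j$ is recovered as an average, over the whole codeword, of a function of a few symbols. A large entry has little effect on such an average. Weight sharing lets all the decoders use the same filters, so their norm is paid for once. Max pooling then selects one decoder without adding up the others. Decoding in one step would need at least $k^2$ units, so we use a product code and decode it in $T$ stages.

Let $\mathrm{Lip}$ be the set of $g:[0,1]^d\to[-1,1]$ with $|g(x)-g(x')|\le\|x-x'\|_1$. Define
\[
\mathcal E(\cF)=\sup_{P}\sup_{g\in\mathrm{Lip}}\inf_{f\in\cF}\E_P|f(X)-g(X)|,
\]
where $P$ ranges over the distributions on the cube.

\begin{corollary}[The envelope needed for approximation]\label{separation}
Fix $d\ge3$.
\begin{enumerate}[(a)]
\item Every $g\in\mathrm{Lip}$ is within uniform distance $3dk^{-1/d}$ of $\cF_{k,T}$. Hence, for fixed $T$ and $\epsilon\to0$, depth $2T+3$ suffices for $\mathcal E(\cF)\le\epsilon$ with $\cS=O(\epsilon^{-d(1+C_1/T)})$ and $\cB=O(\log^{C_1T^2}(1/\epsilon))$.
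\item Suppose that $\cF$ satisfies either hypothesis of Theorem~\ref{either} and that $\mathcal E(\cF)\le\epsilon\le1/4$. Then, whatever its size,
\[
\cB\ge c(d,L)\,\epsilon^{1-d/2}/\log^{2L}(1/\epsilon),\qquad c(d,L)>0.
\]
\end{enumerate}
\end{corollary}

The approximants of \citet{shen2021} are fully connected ReLU networks. Part (a) gives a benefit of convolution and pooling that is visible within their framework, and part (b) shows that fully connected networks of bounded depth do not share it.

\section{Non-asymptotic lower bounds}\label{lowersec}

\subsection{The exponent on the cube}

\begin{theorem}[Lower bound]\label{lower}
Let $d\ge3$ and $M=\min\{\cS,n\}\ge C$, and let $L$ be an integer with $C\le L\le T^*(M)$. There is a CNN class on $[0,1]^d$ of size at most $\cS$ and depth at most $L$, with one pooling operation, such that
\[
\cR_n(\cF)\ge\frac{\cB}{\sqrt n}\,M^{1/2-1/d-C/L}.
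\]
\end{theorem}

In particular, the dependence on the size is polynomial already at constant depth. Taking $L=\lfloor T^*(M)\rfloor$ and using Theorem~\ref{upper}, we obtain for large $M$, uniformly in $d\ge3$,
\[
M^{\frac12-\frac1d}\,e^{-C(\log M)^{2/3}(\log\log M)^{1/3}}
\ \le\ \sup_{\cF}\frac{\sqrt n\,\cR_n(\cF)}{\cB}\ \le\ C(M\log M)^{\frac12-\frac1d}.
\]
The supremum is over all CNN classes on $[0,1]^d$ of size at most $\cS$. When $d\ge\log\cS$ and $n\ge\cS$, the factor $\cS^{1/2}$ in \eqref{source} can therefore be improved by at most $\cS^{o(1)}$.

\subsection{Ordinary convolutions}\label{ordsec}

The patches in Theorem~\ref{main} are built from lines in a finite vector space. The model allows this, but they are not sliding windows. The bound \eqref{source} is stated for general input sets, and on the simplex an ordinary convolution is enough.

Let $\mathcal X=\{x\in[0,1]^d:\sum_ux_u=1\}$, with indices in $\mathbb Z/d\mathbb Z$. Let $\cF^\circ_d$ consist of the functions
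\begin{equation}\label{circ}
f(x)=b_0+\sum_wv_w\Big(\sum_uc_{u+w}x_u+b'_w\Big)_+,\qquad \|c\|_2+\|b'\|_2\le1,\quad\|v\|_2+|b_0|\le1 .
\end{equation}
This is a CNN class with one circular filter of stride one, no pooling, $L=2$ and $\cS=3d+1$.

\begin{theorem}[One circular filter]\label{ordinary}
Let $d\ge C$ and $\Xi=\exp(C\sqrt{\log d\,\log\log d})$. The class $\cF^\circ_d$ has $\cB=1$, and it interpolates signs at a level at least $1/\Xi$ on at least $d/\Xi$ points. This can be done with $\max_w|v_w|\le d^{-1/2}$. Consequently, for $n\ge d$,
\[
\cR_n(\cF_d^\circ)\ge\frac{\cB\,\cS^{1/2}}{4\,\Xi^{3/2}\sqrt n}.
\]
\end{theorem}

Codes cannot be avoided in this statement.

\begin{proposition}\label{converse}
Suppose that the functions \eqref{circ} with $\max_w|v_w|\le d^{-1/2}$ interpolate signs at level $\gamma$ on $k$ points. Then $k$ bits can be encoded by $d$ symbols from an alphabet of size $(C/\gamma)^C$ so that each bit is recovered, with probability at least $2/3$, from $C\gamma^{-6}$ nonadaptive queries, each uniformly distributed.
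\end{proposition}

Thus the interpolation statement of Theorem~\ref{ordinary} with a polylogarithmic $\Xi$ would give locally decodable codes of length $k\,\mathrm{polylog}\,k$ with polylogarithmically many queries. We are not aware of such codes.

\section{Examples}\label{examples}

\subsection{Example 1: Least squares}

Let $\phi(a)=(1-a)^2$, fix $d\ge3$, and assume that $2\eta-1\in\mathrm{Lip}$. Take $\cF=\cF_{k,T}$ with $k=\lceil n^{d/(d+2)}\rceil$ and $T=\lfloor T^*(k)\rfloor$. Then, with probability at least $1-\exp\{-n^{(d-2)/(d+2)}\}$,
\begin{equation}\label{ls}
R^\phi(\hat f_n)-R_0^\phi\le n^{-2/(d+2)+o(1)}.
\end{equation}
This is the classical minimax exponent \citep{stone1982}. The point is that it follows from the global inequality \eqref{basic}, applied to a whole Frobenius ball, with no truncation or localization. With the exponent $1/2$ in place of $1/2-1/d$, the same calculation gives only $n^{-2/(d+4)+o(1)}$.

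\subsection{Example 2: SVM}

Let $\phi(a)=(1-a)_+$, so that $B_\phi=1$. The class in Theorem~\ref{lower} can be chosen with the following property. For every estimator $\tilde f_n$, with values in $\cF$ or not, there is a distribution such that $\inf_{f\in\cF}R^\phi(f)=R_0^\phi$ and
\begin{equation}\label{svm}
\E R^\phi(\tilde f_n)-R_0^\phi\ge\frac{\cB}{8\sqrt n}\,M^{1/2-1/d-C/L}.
\end{equation}
The same bound holds for the excess misclassification risk. The size factor is therefore a property of the statistical problem and cannot be removed by a finer analysis than \eqref{basic}.

\section{Related works}\label{related}

\subsection{Capacity of norm-bounded networks}

Bounds for CNNs that count parameters were given by \citet{lin2019}, \citet{long2020} and \citet{shen2021}. The covering bound of \citet{shen2021} is stated with the envelope, while its proof works with a larger quantity built from products of layer norms. Lemma~\ref{cover} below proves it with the envelope itself, for our activations on the cube. Our lower bounds concern the envelope and make no claim about the product of norms.

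Size-free bounds go back to \citet{neyshabur2015} and \citet{golowich2018}. \citet{gonon2024} extended path-norm bounds to networks with pooling. Their path norm is computed by a forward pass with absolute weights in which each maximum is replaced by a sum. We use the same forward pass but keep the maximum.

The closest lower bounds are those of \citet{vardi2022}. They show that one filter with max pooling has sample complexity logarithmic in the number of patches, complementing an upper bound based on \citet{ledent2021}. They also obtain a polynomial dependence on the width when the Frobenius constraint is weakened to a spectral one. \citet{magen2023} obtain large lower bounds when a Frobenius-bounded matrix is followed by a specially chosen Lipschitz map. We know of no earlier lower bound, relative to the envelope, that is polynomial in the size for Frobenius balls of ReLU and max pooling networks.

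\subsection{Approximation under norm constraints}

Deducing approximation lower bounds from Rademacher complexity, as in Corollary~\ref{separation}(b), is an idea of \citet{jiao2023}. See \citet{huang2026} for recent upper bounds under Frobenius constraints. Networks with sorting units can approximate Lipschitz functions while every row has bounded norm \citep{anil2019,gonzalez2026}. There each unit has its own budget, whereas in \eqref{ball} a whole layer shares one. Formula \eqref{cones} is the extension formula of \citet{mcshane1934}. The rate $n^{-1/d}$ for the full Lipschitz class appears in \citet{luxburg2004}.

\subsection{Locally decodable codes}

Locally decodable codes and their smooth variants were defined by \citet{katz2000}; see \citet{yekhanin2012} for a survey and \citet{kopparty2017} for the high-rate regime. Lemma~\ref{code} is a standard property of Reed--Muller codes, and encoding along one axis at a time is the product construction of \citet{elias1954}. \citet{briet2017} characterized locally decodable codes by slow uniform convergence for smooth functions on the Boolean cube, and Proposition~\ref{converse} follows their idea. Codes also underlie the lower bounds of \citet{feldman2016} in stochastic convex optimization. What is added here is a decoder that is a CNN of nearly linear size and that stays bounded over the entire parameter ball.

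\section{Conclusion}\label{conclusion}

For Frobenius-bounded CNNs on $[0,1]^d$ with $d\ge3$, the estimation error relative to the envelope grows with the size at the exponent $1/2-1/d$. Weight sharing and max pooling are each harmless, but together they allow a Euclidean ball to hold nearly one independently readable bit per parameter. The same mechanism makes accurate approximation possible with a small envelope.

Our bounds determine the exponent but leave a subpolynomial gap, and the constants in the construction are large. We do not know whether the loss $C/L$ in Theorem~\ref{lower} is necessary at fixed depth, or whether that theorem can be proved on the cube with sliding windows only.

\appendix
\section*{Appendix}

\section{Supporting lemmas}

Absolute values of vectors and matrices, and inequalities between them, are taken entrywise.

\begin{lemma}[Covering numbers]\label{cover}
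Let $\cF$ be a CNN class on $[0,1]^d$ and let $H(\epsilon)$ be the logarithm of the covering number of $\cF/\cB$ in the uniform norm. For $0<\epsilon\le1$,
\[
H(\epsilon)\le\min\{\cS\log(1+2L/\epsilon),\ (10/\epsilon)^d\}.
\]
\end{lemma}

\begin{proof}
Each activation is monotone and positively homogeneous, and satisfies $|\sigma(u)-\sigma(u')|\le\sigma(|u-u'|)$. Given a parameter $\theta=(U_l,b_l)_l$, define
\begin{equation}\label{absnet}
\bar h_0=(1,\dots,1),\qquad\bar h_l=\sigma_l(|W_l|\bar h_{l-1}+|b_l|).
\end{equation}
The matrix $|W_l|$ is induced by $|U_l|$, and $|\theta|$ satisfies \eqref{ball}. Hence $\bar h_L\le\cB$.

\emph{Step 1.} Let $\theta$ and $\theta'$ differ only in layer $l$, with $\|U_l-U_l'\|_F+\|b_l-b_l'\|_2\le ta_l$. Let $\tilde h$ be given by \eqref{absnet} with layer $l$ replaced by $(U_l-U_l',b_l-b_l')/t$. This parameter also satisfies \eqref{ball}, so $\tilde h_L\le\cB$. By induction $|h_{l-1}(x)|\le\bar h_{l-1}$, and so $|h_l(x)-h_l'(x)|\le t\tilde h_l$. For $j>l$,
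\[
|h_j-h_j'|\le\sigma_j(|W_j|\,|h_{j-1}-h_{j-1}'|)\le t\tilde h_j .
\]
The outputs therefore differ by at most $t\cB$. The unit ball of a norm in dimension $s$ has a $t$-net of at most $(1+2/t)^s$ points. Taking $t=\epsilon/L$ and changing one layer at a time gives the first bound.

\emph{Step 2.} The same induction gives $|h_l(x)-h_l(x')|\le\|x-x'\|_\infty\bar h_l$. So each $f\in\cF/\cB$ is bounded by $1$ and is $1$-Lipschitz for $\|\cdot\|_\infty$. Divide the cube into $\lceil2/\epsilon\rceil^d$ equal cells and record $\lfloor2f/\epsilon\rfloor$ at their centers. Two functions with the same records are within $\epsilon$ of each other. The first record has at most $6/\epsilon$ values, and the records of cells that share a face differ by at most one. Hence $H(\epsilon)\le\log(6/\epsilon)+(3/\epsilon)^d\log3\le(10/\epsilon)^d$.
\end{proof}

We identify the field $\F_p$ with $\{0,\dots,p-1\}$.

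\begin{lemma}[Line sums]\label{code}
Let $p$ be prime, $m\ge2$, $V=\F_p^m$ and $K=\binom{p+m-2}{m-1}$. Then $(p/m)^{m-1}\le K\le p^m$. There are nonzero $\nu_1,\dots,\nu_K\in V$ such that, for every $y\in\F_p^K$, some $E_y:V\to\F_p$ satisfies
\[
\sum_{t\in\F_p}E_y(w+t\nu_j)\equiv y_j\pmod p\qquad\text{for all }w\in V,\ j\in[K].
\]
\end{lemma}

\begin{proof}
The homogeneous polynomials of degree $p-1$ in $m$ variables form a space of dimension $K\ge p^{m-1}/(m-1)!$. Their degree in each variable is less than $p$, so distinct polynomials define distinct functions on $V$. Hence $K\le p^m$, and there are $K$ points $\nu_j$ at which the values can be prescribed arbitrarily. These points are nonzero, since all the polynomials vanish at $0$.

Choose $E_y$ with $E_y(\nu_j)=-y_j$. The polynomial $t\mapsto E_y(w+t\nu_j)$ has degree at most $p-1$, and its coefficient of $t^{p-1}$ is $E_y(\nu_j)$. In $\F_p$, the sum $\sum_tt^i$ is $0$ for $0\le i<p-1$ and $-1$ for $i=p-1$.
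\end{proof}

Reduction modulo $p$ takes one hidden layer. For integers $0\le s\le p(p-1)$,
\begin{equation}\label{mod}
s\bmod p=s_+-p\sum_{i=1}^{p-1}\{(s-ip+1)_+-(s-ip)_+\}=:\sum_{e=1}^{2p-1}\beta_e(s-\tau_e)_+,
\end{equation}
where $|\beta_e|\le p$ and $0\le\tau_e\le p(p-1)$.

For the next lemma, view the output of a layer as an array that assigns a vector of channels $h(w)$ to each position $w$. Suppose that the positions are partitioned into groups, and put
\[
\|h\|_*=\max_{\text{groups }G}\Big(\frac1{|G|}\sum_{w\in G}\|h(w)\|_2^2\Big)^{1/2}.
\]
Call a convolutional layer a \emph{$q$-block layer} if two conditions hold. First, the patch of each output position consists of all channels at $q$ input positions. Second, for each output group, these sets of $q$ positions partition one input group. Different output groups may use the same input group.

\begin{lemma}[Block layers]\label{block}
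Let $\kappa\ge1$, and let a $q$-block layer with the ReLU or the identity as activation map $h$ to $h'$. If $\|U\|_F+\|b\|_2\le\kappa/\sqrt q$, then $\|h'\|_*\le\kappa\max\{\|h\|_*,1\}$.
\end{lemma}

\begin{proof}
Let $G'$ be an output group whose patches partition $G$, so that $|G|=q|G'|$. If $Q$ is the set of positions read by $w'\in G'$, then
\[
\|h'(w')\|_2\le\|U\|_F\Big(\sum_{w\in Q}\|h(w)\|_2^2\Big)^{1/2}+\|b(w')\|_2 .
\]
By Minkowski's inequality, the quadratic mean of the left side over $G'$ is at most $\sqrt q\,\|U\|_F\|h\|_*+\|b\|_2$.
\end{proof}

\section{Proofs of the theorems}

We use Dudley's bound in the following form. Suppose that a class is bounded by $1$ and that, on any $n$ points, its log covering numbers in the maximum norm are at most $H(\epsilon)$. Then, for $0\le u\le1$,
\begin{equation}\label{dudley}
\cR_n\le4u+\frac{12}{\sqrt n}\int_u^1\sqrt{H(\epsilon)}\,d\epsilon .
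\end{equation}

\subsection{Proof of Theorem \ref{upper}}

\begin{proof}
For $N\ge1$ let $u_N=\min\{1,10N^{-1/d}\}$. Since $d/2-1\ge1/2$, the second bound of Lemma~\ref{cover} gives
\[
\int_{u_N}^1\sqrt{H(\epsilon)}\,d\epsilon\le20N^{1/2-1/d}.
\]
With $N=n$ and $u=u_n$, \eqref{dudley} yields $\cR_n(\cF)\le C\cB n^{-1/d}$.

Now take $N=\cS\log(e\cS)$ and $u=0$. We have $L\le\cS$ and $1/u_N\le N^{1/3}\le\cS$. The first bound of Lemma~\ref{cover} and Jensen's inequality give
\[
\int_0^{u_N}\sqrt{H(\epsilon)}\,d\epsilon\le\int_0^{u_N}\sqrt{\cS\log(3\cS/\epsilon)}\,d\epsilon\le u_N\sqrt{\cS\log(3e\cS/u_N)}\le CN^{1/2-1/d}.
\]
Hence $\cR_n(\cF)\le C\cB N^{1/2-1/d}/\sqrt n$.
\end{proof}

\subsection{Proof of Theorem \ref{either}}

\begin{proof}
In both parts, $\cG_0$ is the set of coordinate functions, and $\cH_l$ is the absolutely convex hull of $\cG_{l-1}\cup\{1\}$.

\emph{Part (a).} Put $\cG_l=\{\sigma_l\circ g:g\in\cH_l\}$. By induction and homogeneity, the $j$th coordinate of $h_l$ lies in $\bar h_{l,j}\cG_l$, with $\bar h$ as in \eqref{absnet}. Thus $\cF\subset\cB\cG_L$. The members of $\cG_L$ are networks without biases on the input $(x,1)$, in which every row of every weight matrix has $\ell_1$ norm at most one. For such networks, with coordinatewise $1$-Lipschitz activations vanishing at zero and inputs bounded by one in each coordinate, \citet[Theorem 2]{golowich2018} give $\cR_n\le C\sqrt{\{L+\log(d+1)\}/n}$ at every width.

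\emph{Part (b), Step 1.} Let $\mu_l$ be the largest number of windows of $\sigma_l$ that share an index, with $\mu_l=1$ for the ReLU and the identity. Set $\rho_0=\sqrt d$ and $\rho_l=\sqrt{\mu_l}\,a_l\max\{\rho_{l-1},1\}$. We claim that $\cB\ge\rho_L$. Take $x=(1,\dots,1)$. In layer $l$, spend the whole radius on one unit that lies in $\mu_l$ windows: on its row, aligned with $h_{l-1}$, if $\rho_{l-1}\ge1$, and on its bias otherwise. By induction $\|h_l\|_2=\rho_l$, which proves the claim.

\emph{Step 2.} Let $\cG_l$ consist of the finite maxima $\max_jt_jg_j$ with $g_j\in\cH_l$, $t_j\ge0$ and $\sum_jt_j^2\le1$. It contains $g$ and $g_+$ for every $g\in\cH_l$. We show that each network has vectors $r_l\ge0$ with $\|r_l\|_2\le\rho_l$ and $h_{l,j}\in r_{l,j}\cG_l$. For $l=0$ take $r_0=(1,\dots,1)$. Given $r_{l-1}$, the $j$th preactivation of layer $l$ lies in $t_j\cH_l$, where
\[
t=|W_l|r_{l-1}+|b_l|,\qquad\|t\|_2\le a_l\max\{\rho_{l-1},1\}.
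\]
Take $r_l=t$ for a coordinatewise activation, and $r_{l,I}=(\sum_{j\in I}t_j^2)^{1/2}$ for pooling. Then $\|r_l\|_2\le\rho_l$. With Step 1, this gives $\cF\subset\cB\cG_L$.

\emph{Step 3.} Write $A(\cG)=\max_{k\le n}\sqrt k\,\cR_k(\cG)$. Then $A(\cH_1)\le C\sqrt{\log(ed)}$ by Massart's lemma, and $A(\cH_{l+1})\le2A(\cG_l)+1$ for $l\ge1$, since $0\in\cG_l$. With $A=A(\cH_l)\ge1$, it remains to prove that $A(\cG_l)\le CA\log^2(en)$.

Fix $k\le n$ points. If $\cH_l$ shatters $j$ of them with margin $\gamma$, then $\gamma\le\cR_j(\cH_l)$, so $j\le A^2/\gamma^2$. By \citet{alon1997}, a class bounded by one whose fat-shattering dimension at scale $\epsilon/4$ is at most $D$, where $D\ge1$, has log covering number at most $CD\log^2(ek/\epsilon)$ at radius $\epsilon$ in the maximum norm on $k$ points. Therefore, for $k^{-1/2}\le\epsilon\le t\le1$, the log covering number of $t\cH_l$ at radius $\epsilon$ is at most $CA^2t^2\epsilon^{-2}\log^2(en)$.

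To cover $\max_jt_jg_j$, replace the terms with $t_j\le\epsilon$, if any, by a single zero. At most $\epsilon^{-2}$ terms remain. Round each remaining $t_j$ up to a power of two $t_j'\le1$. Then $t_jg_j\in t_j'\cH_l$ and $\sum_jt_j'^2\le4$, and there are at most $\{C\log(en)\}^{\epsilon^{-2}}$ possible lists $(t_j')$. Covering each $t_j'\cH_l$ separately shows that $\cG_l$ has log covering number at most $CA^2\epsilon^{-2}\log^2(en)$. Apply \eqref{dudley} on $k$ points with $u=k^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
\emph{Step 1: parameters.} Let $\Lambda=\log k$ and $\vartheta=\Lambda/(T^2\log\Lambda)$. The condition $T\le T^*(k)$ says that $\vartheta\ge T$, or equivalently $\Lambda^{T^2}\le k^{1/T}$. Put $m=\lceil\vartheta\rceil+1$. Then $T+1\le m\le3\vartheta$, and $2m\le\Lambda$ for large $k$. By Bertrand's postulate there is a prime $p$ with
\[
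mk^{1/\{(m-1)T\}}\le p\le2mk^{1/\{(m-1)T\}}.
\]
With $V$ and $K$ as in Lemma~\ref{code},
\begin{equation}\label{params}
K^T\ge k,\qquad p\le\Lambda^{T+1},\qquad p^{m(T+1)}\le\Lambda^{6\vartheta T}k^{(1+1/T)^2}\le k^{1+9/T}.
\end{equation}
Set
\[
D_0=(J+2)(d+1),\qquad D=D_0+d+1\le C\Lambda^2,\qquad\kappa=2\sqrt D\,p^3 .
\]

\emph{Step 2: encoding.} For $0\le t\le T$ let $P_t=[K]^t\times V^{T-t}$, and group its elements by their first $t$ coordinates. Thus $P_0$ is one group, and the groups of $P_T$ are singletons.

Consider a function \eqref{cones}. Since $K^T\ge k$, we may index its pairs $(v,z)$ by $P_T$, with repetitions. Each of the numbers $v+1,z_1,\dots,z_d$ of a pair has $J+2$ binary digits, with weights $2,1,\dots,2^{-J}$. Listing them defines $y_T:P_T\to\{0,1\}^{D_0}$. For $t=T,\dots,1$, apply Lemma~\ref{code} along the $t$th coordinate, separately in each channel. This gives $y_{t-1}:P_{t-1}\to\F_p^{D_0}$ such that
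\begin{equation}\label{lines}
\sum_{w\in\pi}y_{t-1}(i,w,w')\equiv y_t(i,j,w')\pmod p
\end{equation}
for all $i\in[K]^{t-1}$, $j\in[K]$, $w'\in V^{T-t}$, and every line $\pi\subset V$ of direction $\nu_j$.

\emph{Step 3: the network.} All activations but the last are ReLUs. We specify the architecture and the radii, together with parameters for which layer $2t+1$ outputs the $D$ channels $(y_t,x,1)$ on $P_t$, for $0\le t\le T$. These values are nonnegative, so the ReLU preserves them. For these parameters all biases after the first layer are zero. Each layer $l\ge2$ will be a $q$-block layer for some $q$, and we give it the radius $a_l=\kappa/\sqrt q$.

\emph{Layer $1$} is fully connected. Its weights copy $x$ to every position of $P_0$, and its bias supplies $y_0$ and the constant channel. The weights have norm $\sqrt{d|P_0|}$ and the bias has norm at most $p\sqrt{D|P_0|}$. We set $a_1=2p\sqrt{D|P_0|}$.

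\emph{Layer $2t$}, for $1\le t\le T$, has the positions $(i,j,\pi,w')$ appearing in \eqref{lines}, grouped by $(i,j)$. Such a position reads $\{(i,w,w'):w\in\pi\}$, in any fixed order. The lines of direction $\nu_j$ partition $V$, so this is a $p$-block layer. For each of the $D_0$ code channels and each $e\in[2p-1]$, one filter sums that channel over the patch and subtracts $\tau_e$ times the constant channel of the first position. Another $d+1$ filters copy $(x,1)$ from the first position. There are at most $2pD$ filters, each of squared norm at most $p+p^4\le2p^4$. Hence $\|U_{2t}\|_F\le2\sqrt{Dp^5}=\kappa/\sqrt p$.

\emph{Layer $2t+1$} has the positions $P_t$. The position $(i,j,w')$ reads the $q=p^{m-1}$ positions $(i,j,\pi,w')$, so this is a $q$-block layer. For each code channel, one filter combines the corresponding $2p-1$ channels with the coefficients $\beta_e$ and averages over $\pi$. By \eqref{mod} and \eqref{lines}, every line contributes the same value, namely that channel of $y_t(i,j,w')$. Another $d+1$ filters average $(x,1)$. Each of these $D$ filters has squared norm at most $2p^3/q$. Hence $\|U_{2t+1}\|_F\le\sqrt{2Dp^3/q}\le\kappa/\sqrt q$.

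\emph{Layers $2T+2$ and $2T+3$} are $1$-block layers on $P_T$. At each position, $v+1$ and $z$ are fixed linear combinations of the digits. Layer $2T+2$ outputs the $2d+2$ channels
\[
v+1,\qquad1,\qquad(x_s-z_s)_+,\qquad(z_s-x_s)_+\qquad(s\in[d]),
\]
with filters of squared norm at most $7$. Layer $2T+3$ has one filter with entries $\pm1$, which computes $v-\|x-z\|_1$. Both Frobenius norms are at most $\sqrt{14D}\le\kappa$. The last activation is the maximum over $P_T$, so the output is \eqref{cones}.

Only $b_1$ depends on the function \eqref{cones}. Let $\cF_{k,T}$ be the CNN class with this architecture and these radii.

\emph{Step 4: the envelope.} Now take \emph{arbitrary} parameters satisfying \eqref{ball}. For later use, allow any input with $\|x\|_2\le d$; this includes the cube. Since $P_0$ is one group,
\[
\|h_1\|_*\le|P_0|^{-1/2}a_1d\le d\kappa .
\]
Apply Lemma~\ref{block} to the remaining $2T+2$ layers, stopping before the final maximum. The groups of $P_T$ are singletons, so $\|\cdot\|_*$ is then the maximum norm. The output is therefore at most $d\kappa^{2T+3}$ in absolute value, and $d\kappa^{2T+3}\le\Lambda^{CT^2}$ by \eqref{params}.

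\emph{Step 5: the size.} Since $K\le p^m$, each layer has at most $p^{m(T+1)}$ positions. It has at most $2pD$ channels, and each patch covers at most $p^m$ positions. A convolutional layer thus has at most $2pD(2pDp^m+p^{m(T+1)})$ parameters, and the first layer has at most $D^2p^{mT}$. By \eqref{params},
\[
\cS\le8(2T+3)p^2D^2p^{m(T+1)}\le\Lambda^{CT}k^{1+9/T}\le k^{1+C/T}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{separation}}

\begin{proof}
(a) Let the $z_j$ be the centers of the dyadic cubes of side $2^{-\lfloor(\log_2k)/d\rfloor}\le2k^{-1/d}$. There are at most $k$ of them, and we repeat some if necessary. Let $v_j$ be $g(z_j)$ rounded down to a multiple of $2^{-J}$, and let $f$ be \eqref{cones}. The Lipschitz condition gives $f\le g$. Every $x$ is within $\ell_1$ distance $dk^{-1/d}$ of a center, so $f\ge g-2dk^{-1/d}-2^{-J}\ge g-3dk^{-1/d}$. For the second statement take $k=\lceil(3d/\epsilon)^d\rceil$.

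(b) The grid $[0,1]^d\cap4\epsilon\mathbb Z^d$ has $n$ points $z_j$, where $(4\epsilon)^{-d}\le n\le(2\epsilon)^{-d}$. For any signs $\xi_j$, the function $\sum_j\xi_j(2\epsilon-\|x-z_j\|_1)_+$ belongs to $\mathrm{Lip}$ and equals $2\epsilon\xi_j$ at $z_j$. Taking $P$ uniform on the grid gives $\sup_fn^{-1}\sum_j\xi_jf(z_j)\ge2\epsilon-\mathcal E(\cF)\ge\epsilon$. Thus $\cR_n(\cF)\ge\epsilon$, and Theorem~\ref{either} applies.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}
Put $T=\lfloor L/3\rfloor$, $k=\lfloor M^{1-C_1/T}\rfloor$ and $d_0=\min\{d,\lfloor\log M\rfloor\}$. If the constant in the theorem is large enough, then
\[
T\ge\max\{4C_1,L/4\},\qquad2T+4\le L,\qquad k\ge\max\{\sqrt M,C_1\}.
\]
Hence $d_0\le2\log k$ and $T\le T^*(M)/3\le T^*(k)$, so Theorem~\ref{main} applies in dimension $d_0$.

Let $\cF$ be $\cF_{k,T}$ preceded by a convolutional layer with the single patch $(x_1,\dots,x_{d_0})$, with $d_0$ filters, radius $\sqrt{d_0}$ and the identity as activation. This layer can copy its patch, and its output always has Euclidean norm at most $d_0$. By Step 4 of the proof of Theorem~\ref{main}, $\cB\le k^{C_1/T}$. The size is at most $M^{1-C_1^2/T^2}+d_0(d_0+1)$. This is at most $M$ for large $M$, because $M^{1/T^2}\ge\log M$.

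Let $h=2^{-\lceil(\log_2k)/d_0\rceil}$ and $\gamma=h/2$, a multiple of $2^{-J}$. Choose $k$ distinct points $z_j\in[0,1]^{d_0}\cap h\mathbb Z^{d_0}$. If $v_j=\gamma\xi_j$, then $v_j-\|z_i-z_j\|_1\le-\gamma$ for $j\ne i$, so \eqref{cones} equals $\gamma\xi_i$ at $z_i$. After padding the points with zeros, $\cF$ interpolates signs at level $\gamma$ on $k\le n$ points.

Finally, $\gamma\ge k^{-1/d_0}/4\ge M^{-1/d}/(4e^2)$ and $M^{1/L}\ge e$. Therefore
\begin{equation}\label{ratio}
\frac{\gamma\sqrt k}{2\cB}\ge\frac1{100}M^{1/2-1/d-2C_1/T}\ge M^{1/2-1/d-(8C_1+5)/L},
\end{equation}
and \eqref{khin} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{ordinary}}

\begin{proof}
For $x$ in the simplex, $(\sum_uc_{u+w}x_u)_w$ is a convex combination of shifts of $c$, so its Euclidean norm is at most $\|c\|_2$. Hence $|f|\le1$, with equality for $b_0=1$.

Let $m=\lceil\sqrt{\log d/\log\log d}\,\rceil$, and choose a prime $p$ with $2p\le d^{1/(m+1)}\le4p$. For $w\in\{0,\dots,2p-1\}^m$ and $0\le e<2p$, let $\iota(w,e)<d$ be the integer whose digits in base $2p$ are $(w,e)$. With the notation of Lemma~\ref{code}, let $x^{(j)}$ put mass $1/p$ on each of the $p$ indices $\iota(t\nu_j,0)$, $t\in\F_p$.

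Given $y\in\{0,1\}^K$, set $b'=0$ and, for $e\in[2p-1]$,
\begin{align*}
c_{\iota(w,e)}&=\frac{E_y(w\bmod p)-\tau_e/p}{p\sqrt d},&&w\in\{0,\dots,2p-1\}^m,\\
v_{\iota(w,e)}&=\frac{\beta_e}{2p\sqrt d},&&w\in\{0,\dots,p-1\}^m.
\end{align*}
All other entries are zero. Then $\max|c_u|\le d^{-1/2}$ and $\max|v_w|\le d^{-1/2}/2$, so $\|c\|_2\le1$ and $\|v\|_2\le1/2$.

For $w\in\{0,\dots,p-1\}^m$, adding $\iota(t\nu_j,0)$ to $\iota(w,e)$ produces no carries. The preactivation at $\iota(w,e)$ on the input $x^{(j)}$ is therefore
\[
\frac1{p^2\sqrt d}\Big\{\sum_{t\in\F_p}E_y(w+t\nu_j)-\tau_e\Big\},
\]
where the values of $E_y$ are added as integers. By \eqref{mod} and Lemma~\ref{code},
\[
f(x^{(j)})=b_0+2\gamma y_j,\qquad\gamma=p^{m-3}/(4d)\le1/2 .
\]
Taking $b_0=-\gamma$ interpolates signs at level $\gamma$ on $K$ points. Moreover,
\[
\gamma\ge4^{-m-2}p^{-4}\ge4^{-m-2}d^{-4/m},\qquad K\ge(p/m)^{m-1}\ge d^{1-2/m}(4m)^{-m}.
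\]
By the choice of $m$, these are at least $1/\Xi$ and $d/\Xi$. The last statement follows from \eqref{khin}, since $K\le d\le n$ and $\cS\le4d$.
\end{proof}

\subsection{Proof of Proposition \ref{converse}}

\begin{proof}
Note that $\gamma\le1$. Fix a message, take a network that interpolates it, and put $(\tilde c,\tilde b,\tilde v)=\sqrt d\,(c,b',v)$. Then $|\tilde v_w|\le1$, and $\tilde c$ and $\tilde b$ have mean square at most one. Let $x$ be the point that corresponds to the bit to be recovered. Draw $w$ uniformly, and independently draw $u_1,\dots,u_q$ from the probability vector $x$, where $q=\lceil64/\gamma^2\rceil$. Each $u_i+w$ is uniform. Put
\[
Z=b_0+\tilde v_w\Big(\frac1q\sum_{i=1}^q\tilde c_{u_i+w}+\tilde b_w\Big)_+ .
\]
By the Cauchy--Schwarz inequality, $|\E Z-f(x)|\le q^{-1/2}\le\gamma/8$. Clipping $\tilde c$ and $\tilde b$ to $[-16/\gamma,16/\gamma]$ changes $\E Z$ by at most $\gamma/8$. Then rounding $\tilde c,\tilde b,\tilde v,b_0$ toward zero to multiples of $\gamma^2/200$ changes it by at most $\gamma/4$.

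Let the $w$th symbol of the codeword be the rounded tuple $(\tilde c_w,\tilde b_w,\tilde v_w,b_0)$. The resulting estimate uses $q+1$ symbols, is bounded by $33/\gamma$, and has mean within $\gamma/2$ of $f(x)=\pm\gamma$. By Chebyshev's inequality, the average of $C\gamma^{-4}$ independent copies has the correct sign with probability at least $2/3$.
\end{proof}

\subsection{Proofs of the examples}

\begin{proof}[Proof of \eqref{ls}]
Here $R^\phi(f)-R_0^\phi=\E\{f(X)-2\eta(X)+1\}^2$, so the approximation error is at most $9d^2k^{-2/d}$ by Corollary~\ref{separation}(a). Theorem~\ref{main} gives $\cS\le k^{1+o(1)}$ and $\cB\le k^{o(1)}$, and we may take $B_\phi=2(\cB+1)$. By Theorem~\ref{upper}, the first term of \eqref{basic} is at most $k^{1/2-1/d+o(1)}/\sqrt n$. For the stated $k$ and $\delta$, all three terms of \eqref{basic} are at most $n^{-2/(d+2)+o(1)}$.
\end{proof}

\begin{proof}[Proof of \eqref{svm}]
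Take the class in the proof of Theorem~\ref{lower} and divide its last radius by $\gamma$. This divides every function by $\gamma$. The new class interpolates signs at level $1$ on $z_1,\dots,z_k$, and by \eqref{ratio} its envelope satisfies $\sqrt k\ge2\cB M^{1/2-1/d-C/L}$.

Let $X$ be uniform on these points and let $\eta(z_j)=(1+t\xi_j)/2$, where $t=\frac14\sqrt{k/n}$. A function with $f(z_j)=\xi_j$ minimizes the hinge risk, so the approximation error is zero. If two sign vectors differ in one place, the Kullback--Leibler divergence between the laws of the samples is
\[
\frac nk\,t\log\frac{1+t}{1-t}\le\frac{3nt^2}k=\frac3{16}.
\]
By Pinsker's inequality their total variation distance is less than $1/2$. Under a uniform prior on $\xi$, every estimator therefore gets each sign wrong with probability at least $1/4$. A wrong sign adds $t/k$ to the misclassification risk, so for some $\xi$ the expected excess misclassification risk is at least $t/4=\sqrt{k/n}/16$. The excess hinge risk is at least as large \citep{zhang2004}.
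\end{proof}

\end{document}
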